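# Solving generalized mixed integer inverse optimization at the cost of the final forward problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact methods for mixed-integer inverse optimization solve the forward problem at a sequence of trial weights. Any one of these solves can be exponentially harder than the solve at the optimal weights. We prove that only the difficulty at the optimal weights matters, even though those weights are unknown.

For $k$ objectives and one observation, we give an exact method that grows a single branch-and-bound tree. It expands at most $k$ times as many nodes as the forward problem at the optimal weights leaves unsettled under the same branching decisions. No method achieves a smaller factor, even with randomization.

For an arbitrary black-box solver and any number of observations, we show that interrupted solves can replace subgradients. This gives an exact method with running time $k^{O(k)}\,\mathrm{poly}(L)\,T^*$. Here $L$ is the input length and $T^*$ is the solver's time on restrictions of the forward problem at the optimal weights. Up to polynomial factors, the best possible overhead in solver time is $2^{\Theta(k)}$. As an application, inverse mixed-binary optimization with a fixed number of objectives takes time quasi-polynomial in the size of the smallest branch-and-bound tree at the optimal weights.

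## 1. Introduction

Inverse optimization (IO) asks which objective best explains an observed decision; Chan et al. (2023) survey the area. When the forward optimization problem (FOP) is a mixed-integer program, the standard exact methods propose objective weights, solve the FOP, and use the solution to revise the weights.

Smith and Boutilier (2024) describe this process as the minimization of a convex *gap function*, with one forward solve per subgradient. They identify the forward solves as the main expense and propose interrupting them once enough is known to take a step. They give no bound on the work saved. Their proposal leads to a basic question: how much forward work does the inverse problem need?

Evaluating the gap at the optimal weights $\alpha^*$ is itself a forward solve, so the FOP at $\alpha^*$ is the natural benchmark. The solves at other weights serve only to locate $\alpha^*$. In this paper, we show that their difficulty can be removed from the running time, and we determine the overhead that remains.

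### 1.1. Motivating example: an easy answer with hard neighbors

Let $n$ be odd, $\eta=2^{-n}$ and $\theta\in(0,1)$. Consider binary variables $u_0,\dots,u_4,x_1,\dots,x_n$ subject to
$$u_0+\dots+u_4=1,\qquad 2(x_1+\dots+x_n)=n(u_3+u_4).$$
Choose two objectives whose combination with weights $(a,1-a)$ is
$$(a-\theta)(u_1-u_2+2u_3-2u_4)+\eta(u_3+u_4).$$
Parity forces $u_3=u_4=0$, so the optimal value is $-|a-\theta|$. If the observed solution has $u_0=1$, its optimality gap is $|a-\theta|$, and the inverse solution is $a=\theta$. At that weight, the linear relaxation solves the FOP.

Now suppose $|a-\theta|>\eta$. Setting $u_3=1$ or $u_4=1$ in the relaxation gives the value $\eta-2|a-\theta|$, which beats the optimum. This value remains attainable after any $(n-1)/2$ of the $x_i$ are fixed. As in Jeroslow (1974), every variable-branching tree therefore has at least $2^{(n+1)/2}$ leaves.

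A method that completes its forward solves by variable branching thus takes exponential time on its first iteration, unless it has already guessed $\theta$ to $n$ bits.

### 1.2. Contributions

Let $k$ be the number of objectives. We obtain the following results.

1. **A single tree suffices.** We solve the inverse problem exactly within $k$ times the node count of the FOP at $\alpha^*$, with ties counted (Theorem 1). The factor is independent of the number of variables and the size of the data. It is optimal, even for randomized methods (Theorem 3).

2. **Any solver can be stopped early.** We turn the timeouts of a black-box solver into a substitute for a subgradient. This yields an exact method whose running time depends only on the solver's behavior on restrictions of the FOP at $\alpha^*$ (Theorem 2). An overhead of $2^{O(k)}$ times a polynomial suffices in solver time, and $2^{\Omega(k)}$ is necessary (Theorem 4).

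3. **The branching decisions need not be known.** For mixed-binary problems, we compete in quasi-polynomial time with the smallest tree at $\alpha^*$, knowing neither the weights nor the tree (Theorem 5).

## 2. Literature Review

We discuss algorithms for IO (Section 2.1), relaxations built from trees (Section 2.2), and the origins of our proof techniques (Section 2.3).

### 2.1. Inverse optimization

Wang (2009) introduced cutting planes for inverse mixed-integer optimization, and Moghaddass and Terekhov (2020) extended them to imperfect observations. First-order methods were developed by Zattoni Scroccaro et al. (2023) and Smith and Boutilier (2024). Kitaoka (2026) gives explicit iteration bounds for integer programs. The ellipsoid method needs only polynomially many forward solves (Grötschel et al. 1988, Ahuja and Orlin 2001, Bulut and Ralphs 2021).

The iteration bounds in this literature treat a forward solve as one step. The running time they imply is therefore governed by the hardest weights visited. Bodur et al. (2022) make the intermediate solves cheaper with trust regions, and Elhedhli and Okur (2025) work from the linear relaxation.

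The closest proposal to ours is Remark 3 of Smith and Boutilier (2024), together with their electronic companion. They split the objective space into $k$ regions and search the regions concurrently. We keep the idea of restricting the objective space, but extract different information from it. To our knowledge, no earlier method has a bound that depends on the difficulty of the FOP only at the optimal weights.

### 2.2. Relaxations from branch-and-bound trees

One can optimize over the convex hull of the leaves of a tree by linear programming (Balas 1998). Chen et al. (2011) use growing trees to generate cuts, and Cornuéjols and Dubey (2023) compare tree relaxations with lift-and-project hierarchies. Deza et al. (2026) reuse a completed tree for sensitivity analysis. What we add is a rule for growing the tree that is optimally competitive against an unknown objective.

### 2.3. Instance-wise guarantees

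The counting in Theorem 1 is a witness-set argument in the sense of Bruce et al. (2005). The alternative in Lemma 2 resembles the cut-or-average step of Dadush et al. (2023). Their oracle returns lattice points, whereas ours may return nothing. The search in Theorem 5 is the recursion of Ehrenfeucht and Haussler (1989) and Beame and Pitassi (1996). Gläser and Pfetsch (2024) discuss the connection between such proof search and small branch-and-bound trees. In that setting the objective is given, while here it must be found.

## 3. Models

### 3.1. The forward problem

Let $P\subseteq\mathbb R^n$ be a rational polytope, and assume that $\mathcal S=P\cap(\mathbb Z^q\times\mathbb R^{n-q})$ is nonempty. We call the points of $P\setminus\mathcal S$ *fractional*. The rows of $C\in\mathbb Q^{k\times n}$ are the objectives, with $k\ge2$. We write $\mathcal B=\{Cy:y\in\mathcal S\}$.

For weights $\alpha$ in the unit simplex $\Delta\subseteq\mathbb R^k$, the FOP has value
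$$\phi(\alpha)=\min_{y\in\mathcal S}\ \alpha^\top Cy .$$

### 3.2. Inverse optimization model

An observation $\hat y$, which need not be feasible, has objective vector $\hat z=C\hat y$. Its gap function is $\xi(\alpha)=\alpha^\top\hat z-\phi(\alpha)$. With $m$ observations, each having its own FOP, we add the gaps:
$$\xi^*=\min_{\alpha\in\Delta}\xi(\alpha),\qquad \xi(\alpha)=\sum_{j=1}^m\big(\alpha^\top\hat z_j-\phi_j(\alpha)\big).\tag{GIO}$$
We drop the index $j$ when discussing one observation.

Let $L\ge k,m,n$ be the encoding length of the input. The vertices of each $\operatorname{conv}(\mathcal B_j)$ have encoding length polynomial in $L$. We fix $M=2^{\mathrm{poly}(L)}$ such that $[-M,M]^k$ contains every $\hat z_j$ and every $C_jP_j$.

## 4. Solution Approaches

We first assume access to the branch-and-bound tree (Section 4.1). We then identify what an interrupted solve should return (Section 4.2) and obtain it from an arbitrary solver (Section 4.3).

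### 4.1. The single-tree method

Throughout this subsection, $m=1$.

**Definition 1 (Branching scheme).** A branching scheme is a finite rooted tree with a rational polytope $P_v$, possibly empty, at each node $v$. The root carries $P$. If $v$ has children, their polytopes lie in $P_v$ and together cover $P_v\cap\mathcal S$. Every node whose polytope has a fractional vertex has at least one child. *Expanding* a node reveals its children.

This definition covers variable branching, general disjunctions and rounds of cutting planes.

**Definition 2 (Forward node counts).** A node $v$ is *unsettled at $\alpha$* if $P_v$ has a fractional vertex $y$ with $\alpha^\top Cy\le\phi(\alpha)$. Let $N(\alpha)$ be the number of such nodes. Let $N^-(\alpha)$ be the corresponding number with strict inequality.

Every branch-and-bound solve at $\alpha$ that follows the scheme must expand the $N^-(\alpha)$ nodes, because no incumbent can prune them. Best-first search expands at most $N(\alpha)$ nodes. The two counts differ only through exact ties.

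For the set $\mathcal L$ of current leaves, define the master problem
$$t=\min_{\alpha\in\Delta}\ \max\{\alpha^\top(\hat z-Cy):\ y\in P_v,\ v\in\mathcal L\}.\tag{MP}$$
The leaves cover $\mathcal S$, so a solution $\alpha$ of (MP) satisfies $\xi^*\le\xi(\alpha)\le t$. Expansions never increase $t$. Thus (MP) bounds the gap function from above, whereas the usual cutting plane master bounds it from below.

**Lemma 1.** *There are $r\le k$ vertices $y^1,\dots,y^r$ of leaf polytopes and positive weights $\lambda_i$ summing to one such that*
$$\hat z-\sum_i\lambda_iCy^i\ \ge\ t\mathbf 1.\tag{1}$$
*They can be computed, along with a solution of (MP), in time polynomial in $L$ and the encoding length of the leaves.*

*Proof.* The dual of (MP) maximizes $t$ subject to
$$\sum_y\lambda_yCy+t\mathbf 1+s=\hat z,\qquad \sum_y\lambda_y=1,\qquad \lambda,s\ge0,$$
where $y$ ranges over the leaf vertices. At an extreme optimal solution, the column of the free variable $t$ and the columns of the positive $\lambda_y$ are linearly independent in $\mathbb R^{k+1}$. Hence $r\le k$.

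To compute these points, solve the dual using the extended formulation of Balas (1998). Decompose the result into leaf vertices, and reduce it to an extreme solution. ∎

> **Algorithm 1 (single-tree method).** Start with the root as the only leaf, and repeat:
> 1. Compute $\alpha$, $t$ and $y^1,\dots,y^r$ as in Lemma 1.
> 2. If every $y^i$ lies in $\mathcal S$, return $\alpha$ and $t$.
> 3. For each fractional $y^i$, expand one leaf of which it is a vertex.

**Theorem 1.** *For every branching scheme and every minimizer $\alpha^*$ of $\xi$:*

*(i) after at most $kN^-(\alpha^*)$ expansions, all further iterates of Algorithm 1 minimize $\xi$;*

*(ii) after at most $kN(\alpha^*)$ expansions, Algorithm 1 stops with a minimizer and the value $\xi^*$.*

*Proof.* Multiply (1) by $\alpha^*$ and subtract $\xi^*=\alpha^{*\top}\hat z-\phi(\alpha^*)$. This gives
$$0\ \le\ t-\xi^*\ \le\ \sum_i\lambda_i\big(\phi(\alpha^*)-\alpha^{*\top}Cy^i\big).\tag{2}$$
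Every term with $y^i\in\mathcal S$ is nonpositive.

If $t>\xi^*$, some term is positive. Its point is fractional, so Step 3 expands a node counted by $N^-(\alpha^*)$. No node is expanded twice, and each iteration expands at most $k$ nodes. Since $t$ never increases, (i) follows.

If all the $y^i$ lie in $\mathcal S$, then (2) gives $t=\xi^*$, so the output is correct. Otherwise the terms with fractional $y^i$ have a nonnegative sum, and one of them is nonnegative. Step 3 then expands a node counted by $N(\alpha^*)$. This proves (ii). ∎

The branching decisions may be made during the run. In that case, the counts refer to the FOP at $\alpha^*$ under those same decisions. Section 6 treats decisions tailored to $\alpha^*$.

**Remark 1.** The theorem also holds for classical IO, which minimizes $\|\alpha-\alpha^0\|_1$ over $\alpha\in\mathbb R^k$ subject to $\xi(\alpha)\le0$. The master problem imposes $\alpha^\top(\hat z-Cy)\le0$ on all leaf vertices. By duality and the conic Carathéodory theorem, its value is
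$$t=\min_\alpha\Big\{\|\alpha-\alpha^0\|_1+\sum_i\lambda_i\alpha^\top(\hat z-Cy^i)\Big\}$$
for at most $k$ positive multipliers. Substituting $\alpha^*$ and using $\alpha^{*\top}\hat z\le\phi(\alpha^*)$ gives (2), with the optimal distance in place of $\xi^*$.

### 4.2. Early stopping

Smith and Boutilier (2024) suggest stopping a forward solve once the index of the smallest component of the subgradient is known. That index alone does not determine the minimizer.

**Remark 2.** Let $\mathcal B=\{e_1,e_2,e_3\}$, and let $\hat z$ be either $(1,1,1)$ or $(1,\frac74,\frac74)$. The two instances have the same forward solutions. In both, the smallest component of $\hat z-e_i$ is the $i$th. The first gap function is $1-\min_i\alpha_i$, which is minimized only at $\frac13\mathbf 1$. The second is
$$1-\min_i\alpha_i+\tfrac34(\alpha_2+\alpha_3)\ \ge\ 1+\tfrac14(\alpha_2+\alpha_3),$$
which is minimized only at $e_1$.

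We ask an interrupted solve for a different object. Fix a minimizer $\alpha^*$.

**Definition 3 (Proxy).** A vector $z\in\mathbb R^k$ is a $\delta$-proxy for observation $j$ at $\alpha$ if
$$\text{(P1)}\quad\alpha^\top z\le\phi_j(\alpha)+\delta,\qquad\qquad\text{(P2)}\quad\alpha^{*\top}z\ge\phi_j(\alpha^*)-\delta .$$

An optimal objective vector is a $0$-proxy. However, a proxy may lie far from $\operatorname{conv}(\mathcal B_j)$, and it need not reveal $\phi_j(\alpha)$ even approximately.

Given $\delta$-proxies $z_j$ at $\alpha$, put $g=\sum_j(\hat z_j-z_j)$. Summing (P1) and (P2) gives
$$\xi(\alpha)\le\alpha^\top g+m\delta,\qquad \alpha^{*\top}g\le\xi^*+m\delta.\tag{3}$$
Hence $\xi(\alpha)-\xi^*\le g^\top(\alpha-\alpha^*)+2m\delta$. This is the subgradient inequality at the single point $\alpha^*$, which is the only point where the standard analysis of projected subgradient descent uses it.

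**Proposition 1.** *Given a branching scheme and an integer $\bar N\ge N^-(\alpha^*)$, a $0$-proxy at any $\alpha$ can be obtained from $(k+1)\bar N+1$ expansions.*

*Proof.* Run best-first search at $\alpha$. If it finishes within the budget, return its optimal objective vector.

Otherwise, collect the objective vectors of the relaxation optima at the $(k+1)\bar N+1$ expanded nodes, with multiplicity. Each satisfies (P1). By the centerpoint theorem (Rado 1946), their convex hull contains a point $z$ such that every closed halfspace containing $z$ contains at least $\bar N+1$ of them. This point satisfies (P1).

If $\alpha^{*\top}z<\phi(\alpha^*)$, then the halfspace $\{w:\alpha^{*\top}w\le\alpha^{*\top}z\}$ exhibits $\bar N+1$ distinct nodes counted by $N^-(\alpha^*)$. This is a contradiction. ∎

### 4.3. Black-box solvers

The search of a practical solver depends on the objective and may not be visible to its user. We now assume only that we can add constraints and set a time limit.

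A *restriction* of observation $j$ is a polyhedron $U\subseteq\mathbb R^k$, imposed as $C_jy\in U$, possibly with auxiliary continuous variables. A call with time limit $\tau$ has three possible outcomes:

- *empty*, which guarantees $U\cap\mathcal B_j=\varnothing$;
- *nonempty*, which guarantees $U\cap\operatorname{conv}(\mathcal B_j)\ne\varnothing$;
- *timeout*.

Any exact solver meets this specification. Each call costs at least one time unit.

From now on, $\alpha^*$ is the lexicographically smallest minimizer unless stated otherwise. We write
$$H_j^*=\{z:\alpha^{*\top}z\le\phi_j(\alpha^*)\}.$$

**Definition 4 (Final solve time).** $T^*$ is the largest time that the solver needs on a restriction $U\subseteq H_j^*$, over all $j$. Only restrictions of encoding length at most $p(L)$ are counted, where $p$ is a universal polynomial fixed by the proof of Theorem 2.

These problems are the FOP at $\alpha^*$, with its optimal value as cutoff and with further constraints added. Any branching, cutting or pruning that is valid for that FOP remains valid for them. We assume nothing about the solver's time on other restrictions.

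**Theorem 2.** *(i) A deterministic algorithm, given neither $\alpha^*$ nor $T^*$, stops with the exact minimizer $\alpha^*$ of (GIO) in total time $k^{O(k)}\,\mathrm{poly}(L)\,T^*$.*

*(ii) If arbitrary polyhedra are allowed as restrictions and counted in $T^*$, then total solver time $2^{O(k)}\,\mathrm{poly}(L)\,T^*$ suffices.*

The proof is in Section EC.2. It rests on the fact that a timeout is informative: when $\tau\ge T^*$, it shows that $U$ contains a point outside $H^*$. We do not learn which point. The next lemma combines many such outcomes into a statement about one known point.

Let $D=-D$ be a polytope, and write $h_D(a)=\max_{x\in D}a^\top x$. Let $W$ be a finite set. For each $w\in W$, call the solver on $w+D+[-\delta,\delta]^k$ with limit $\tau$. Let $W'$ consist of the points $w$ whose outcome is not *empty*. Finally, put $X=\mathcal B+[-\delta,\delta]^k$.

**Lemma 2.** *Let $c\in\mathbb R^k$.*

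*(a) If $c+D\subseteq\operatorname{conv}(W')$ and $\tau\ge T^*$, then $c$ satisfies (P2).*

*(b) If $c+D\not\subseteq\operatorname{conv}(W')$, then some $a\neq0$, computable from $c$, $D$ and $W'$, satisfies $a^\top(z-c)\le2h_D(a)$ for all $z\in X\cap(W+D)$.*

*Proof.* (a) Let $w\in W'$. Whether the outcome was *nonempty* or *timeout*, the restriction contains a point $z$ with $\alpha^{*\top}z\ge\phi(\alpha^*)$. Since $\|\alpha^*\|_1=1$, we get $\alpha^{*\top}w+h_D(\alpha^*)+\delta\ge\phi(\alpha^*)$. Minimizing $\alpha^{*\top}z$ over $c+D$ now gives
$$\alpha^{*\top}c-h_D(\alpha^*)\ \ge\ \min_{w\in W'}\alpha^{*\top}w\ \ge\ \phi(\alpha^*)-\delta-h_D(\alpha^*).$$
The unknown term $h_D(\alpha^*)$ cancels.

(b) Separate a vertex of $c+D$ from $\operatorname{conv}(W')$. This gives $a\ne0$ with $a^\top w\le a^\top c+h_D(a)$ for all $w\in W'$. If $W'$ is empty, any $a\neq0$ will do.

Suppose $z\in X\cap(w+D)$. The restriction for $w$ then meets $\mathcal B$, so $w\in W'$. Therefore $a^\top z\le a^\top w+h_D(a)\le a^\top c+2h_D(a)$. ∎

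Because of the cancellation in (a), the size of $D$ does not affect the accuracy. It only has to be small relative to the current search region, so the number of calls per step is independent of $\delta$.

> **Algorithm 2 (proxy at $\alpha$).** Start with a convex region $K\supseteq X$. While $\operatorname{vol}K\ge\delta^k$:
> 1. Choose a center $c$, a polytope $D=-D$, and a finite set $W$ with $K\subseteq W+D$.
> 2. Call the solver to obtain $W'$.
> 3. If $c+D\subseteq\operatorname{conv}(W')$, record $c$ and shrink $K$ using the cut $\alpha^\top z\le\alpha^\top c$.
> 4. Otherwise, shrink $K$ using the cut from Lemma 2(b).
>
> Return the recorded point with the smallest value of $\alpha^\top c$.

**Proposition 2.** *Let $0<\delta\le1$. Algorithm 2 can be implemented to return a point of $[-2M,2M]^k$ that satisfies (P1), and that satisfies (P2) if $\tau\ge T^*$.*

*For $\alpha$ and $\delta$ of encoding length $\mathrm{poly}(L)$, it uses $k^{O(k)}\mathrm{poly}(L)$ calls and other operations, and its restrictions have encoding length $\mathrm{poly}(L)$. With arbitrary polyhedra, $2^{O(k)}\log(4M/\delta)$ calls suffice.*

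Section EC.1 gives the implementations and the proof.

## 5. Worst-Case Evaluation of Solution Methods

We now show that the overheads in Theorem 1 and Theorem 2(ii) are necessary.

### 5.1. Methods with access to the tree

A *tree method* knows $k$ and $\hat z$ and may expand revealed nodes in any order. For each revealed node, it sees the objective vectors of all vertices and which vertices are fractional. Its other computations are free. Algorithm 1 is a tree method.

**Theorem 3.** *Let $k\ge2$ and $\varepsilon>0$. Consider any randomized tree method that returns a minimizer with probability one. There is an instance, with a branching scheme and a minimizer $\alpha^*$, on which its expected number of expansions exceeds $(k-\varepsilon)N(\alpha^*)$.*

The proof is in Section EC.3.

### 5.2. Methods with access to a solver

A *solver method* knows $k$, $L$ and the observations, and learns about $\mathcal S$ only through solver calls. It may use arbitrary restrictions, and its other computations are free. Both algorithms of Theorem 2 are solver methods.

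**Theorem 4.** *Let $d=k-1\ge2$. There is a family of instances and solvers with $m=1$, $L=\mathrm{poly}(k)$, $T^*=1$ and a unique minimizer, for which the following holds. If a randomized solver method finds the minimizer of every member with probability at least $1/2$ within solver time $t$, then*
$$t\ \ge\ \frac{e^{d/32}}{16d}.$$

The proof is in Section EC.4. Thus the optimal overhead is linear in $k$ when a branching scheme is shared across weights, and exponential in $k$ for a black box.

## 6. Application to Mixed-Binary Programs

Suppose that each FOP has at most $q\ge2$ integer variables, all bounded between $0$ and $1$ in the relaxation. For each observation, take the variable-branching scheme that minimizes $N(\alpha^*)$. Let $N^*$ be the largest of these minima. This benchmark gives the forward solver both the optimal weights and the best branching decisions for them.

**Theorem 5.** *Without knowledge of $\alpha^*$ or $N^*$, problem (GIO) can be solved exactly in time*
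$$k^{O(k)}\ q^{O(\log(N^*+2))}\ \mathrm{poly}(L).$$

The proof is in Section EC.5. For fixed $k$, a polynomial-size tree at the optimal weights therefore makes the inverse problem solvable in quasi-polynomial time, however hard the FOP is elsewhere. The districting model of Smith and Boutilier (2024) is mixed-binary with $k=3$, so the theorem applies once its continuous variables are bounded.

**Remark 3.** Their ensemble formulation minimizes the largest gap over several coarsened FOPs. This is the case $m=1$ with $\mathcal B$ replaced by a union. The proof of Theorem 1 applies unchanged to a forest with one root per coarsening. The factor remains $k$ for every ensemble size, and nodes are counted against the best value in the whole ensemble.

## 7. Conclusion

The cost of mixed-integer IO can be bounded by the difficulty of the forward problem at the optimal weights alone. The optimal overhead is exactly $k$ in node expansions for a shared branching scheme. For a black-box solver it is $2^{\Theta(k)}$ in solver time, up to polynomial factors.

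Our results are theoretical. Theorem 1 counts expansions, and its master problems, though solvable in polynomial time, grow with the tree. We have not tested their practical cost. We also leave open whether the factor $k^{O(k)}$ in total running time can be reduced to $2^{O(k)}$.

---

# Electronic Companion

We use two results from Grötschel et al. (1988).

**Shallow-cut ellipsoid method (their Section 3.3).** Start from a ball of radius $R$ in $\mathbb R^d$. At an ellipsoid $E$ with center $c$, the user supplies a rational vector $a\ne0$. The method then computes, in polynomial time, an ellipsoid containing
$$\Big\{x\in E:\ a^\top(x-c)\le\frac{h_{E-c}(a)}{d+1}\Big\}.$$
The volume falls below $\epsilon$ after a number of steps polynomial in $d$, $\log R$ and $\log(1/\epsilon)$. The encoding lengths of the ellipsoids obey a bound of the same form. For $d=1$, we use intervals.

**Optimization and separation (their Theorem 6.4.9).** For rational polytopes with a known bound on the encoding length of their vertices, linear optimization and separation are polynomial-time equivalent. In particular, polynomially many linear optimizations over such a polytope decide whether it meets an explicitly given rational polyhedron.

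## EC.1. Proof of Proposition 2

**Implementation with ellipsoids.** Start from a ball containing $[-2M,2M]^k$, which contains $X$. Let the current region be
$$K=\{z:(z-c)^\top A^{-1}(z-c)\le1\}.$$
If $c\notin[-2M,2M]^k$, supply the normal of a violated coordinate bound and make no calls.

Otherwise, factor $A=\Lambda\operatorname{diag}(d_i)\Lambda^\top$ over the rationals. Choose powers of two with $s_i\le\sqrt{d_i}<2s_i$, and put $G=\Lambda\operatorname{diag}(s_i)$. If $B_2$ is the Euclidean unit ball, then $GB_2\subseteq K-c\subseteq2GB_2$. Set
$$\rho=\frac1{2k(k+1)},\qquad D=\rho\,G[-1,1]^k,\qquad W=c+G\big(\rho\mathbb Z^k\cap[-2,2]^k\big).$$
Then $K\subseteq W+D$ and $|W|=(8k(k+1)+1)^k$.

Moreover, $2D\subseteq(K-c)/(k+1)$. When we supply the vector $a$ from Lemma 2(b), the next ellipsoid therefore contains $X\cap K$. In Step 3, we supply $a=\alpha$.

The containment test and the separation require $2^k$ linear programs of size $k^{O(k)}$, in the coordinates defined by $c$ and $G$. Each restriction has $2k$ auxiliary variables, $O(k)$ constraints and polynomial encoding length. This proves the first complexity bound.

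**Implementation with polytopes.** Start from $K=[-2M,2M]^k$, and intersect $K$ with each cut. Following Stein (1956), Fubini's theorem gives
$$\int\operatorname{vol}\big(K\cap(2c-K)\big)\,dc=2^{-k}(\operatorname{vol}K)^2 .$$
The integrand vanishes outside $K$. Hence, for some $c\in K$, the symmetric polytope $D_0=(K-c)\cap(c-K)$ has volume at least $2^{-k}\operatorname{vol}K$.

Put $D=D_0/4$. Let $W\subseteq K$ be a maximal set for which the translates $w+D/2$ have disjoint interiors. Maximality gives $K\subseteq W+D$. The translates lie in $c+\frac98(K-c)$, so comparing volumes gives $|W|\le18^k$.

Step 3 removes half of $c+D_0$. Step 4 removes the points with $a^\top(z-c)>h_{D_0}(a)/2$. Let $x_a$ maximize $a^\top x$ over $D_0$. Up to a null set, the removed points include
$$c+\tfrac12x_a+\tfrac12\{x\in D_0:a^\top x\ge0\}.$$
In either case, at least a fraction $2^{-2k-1}$ of the volume of $K$ is removed. There are therefore $O(4^kk\log(4M/\delta))$ steps, each with at most $18^k$ calls.

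**Correctness of both implementations.** Every recorded point lies in $[-2M,2M]^k$. By Lemma 2(a), it satisfies (P2) when $\tau\ge T^*$.

Let $z_\alpha\in\mathcal B$ be optimal at $\alpha$, and let $Z=z_\alpha+[-\delta,\delta]^k\subseteq X$. The initial region contains $Z$. The final region is too small to contain it. Consider the first step that loses a point $z\in Z$.

All cuts other than those of Step 3 preserve $X\cap K$. This step therefore recorded a point $c$ with
$$\alpha^\top c<\alpha^\top z\le\phi(\alpha)+\delta .$$
So the output exists and satisfies (P1), for every $\tau$. ∎

## EC.2. Proof of Theorem 2

The function $\xi$ is a maximum of linear functions of polynomial encoding length. Hence all coordinates of the vertices of its epigraph over $\Delta$ have denominators at most some known $Q=2^{\mathrm{poly}(L)}$.

We first make the minimizer unique. Add $(\eta,\eta^2,\dots,\eta^k)$ to $\hat z_1$, where $\eta=1/(4Q^2)$. This changes neither the FOPs nor the regions on which $\xi$ is linear. Distinct vertex coordinates and distinct vertex values differ by at least $Q^{-2}$, so $\alpha^*$ becomes the unique minimizer. We keep the same notation for the perturbed problem, and enlarge $Q$ and $M$ accordingly.

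For $\tau=1,2,4,\dots$, we perform the following three steps. We show that no wrong candidate is ever accepted, and that $\alpha^*$ is accepted once $\tau\ge T^*$.

**Step 1: approximate minimization.** Let $\Gamma=3mM$. Choose $\gamma,\delta\in(0,1)$ of polynomial encoding length with
$$2m\delta+2\gamma\Gamma<\frac1{2Q^4}.$$
Identify $\Delta$ with a full-dimensional simplex in $\mathbb R^{k-1}$. Run the ellipsoid method from a ball containing it, until the volume is below $\gamma^{k-1}\operatorname{vol}\Delta$.

At a center outside $\Delta$, cut with a violated facet. At a center $\alpha_s\in\Delta$, run Algorithm 2 for every observation, and form $g_s$ as in (3). Note that $\|g_s\|_\infty\le\Gamma$. Cut with the function $\alpha\mapsto\alpha^\top g_s$, or stop if this function is constant on $\Delta$. Let $\bar\alpha$ be the center that minimizes $\alpha_s^\top g_s$.

We claim that some index $s$ satisfies
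$$\alpha_s^\top g_s\le\alpha^{*\top}g_s+2\gamma\Gamma.\tag{4}$$
This is immediate if we stopped at a constant function. Otherwise, the volume bound shows that some point $\alpha'\in(1-\gamma)\alpha^*+\gamma\Delta$ was lost. Facet cuts lose no point of $\Delta$. Hence, for some $s$,
$$\alpha_s^\top g_s<\alpha'^\top g_s\le\alpha^{*\top}g_s+2\gamma\Gamma .$$

If $\tau\ge T^*$, then (3) and (4) give
$$\xi(\bar\alpha)\le\min_s\alpha_s^\top g_s+m\delta\le\xi^*+2m\delta+2\gamma\Gamma<\xi^*+\frac1{2Q^4}.$$

**Step 2: rounding.** Every vertex of the epigraph other than $(\alpha^*,\xi^*)$ has height at least $\xi^*+Q^{-2}$. Writing $(\bar\alpha,\xi(\bar\alpha))$ as a convex combination of vertices gives
$$\|\bar\alpha-\alpha^*\|_\infty\le Q^2\big(\xi(\bar\alpha)-\xi^*\big).$$
For $\tau\ge T^*$, the right side is less than $1/(2Q^2)$.

Using continued fractions, round each coordinate of $\bar\alpha$ to a nearest fraction with denominator at most $Q$. Call the result $\alpha$, and reject it if it is not in $\Delta$. If $\tau\ge T^*$, then $\alpha=\alpha^*$.

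**Step 3: verification.** Each $\phi_j(\alpha)$ has denominator at most a known $Q'=2^{\mathrm{poly}(L)}$. Bisect on $\sigma\in[-M-1,M]$ using the restrictions $\{z:\alpha^\top z\le\sigma\}$. Raise the lower endpoint after the outcome *empty*, and lower the upper endpoint after any other outcome. Stop when the interval is shorter than $1/Q'^2$.

Reject unless the interval contains a fraction $\sigma_j$ with denominator at most $Q'$ and the call at $\sigma_j$ returns *nonempty*. If this test passes, then $\phi_j(\alpha)$ lies in the interval, and so it equals $\sigma_j$.

If $\alpha=\alpha^*$ and $\tau\ge T^*$, the outcome is *empty* exactly when $\sigma<\phi_j(\alpha^*)$. The call at $\phi_j(\alpha^*)$ also finishes. So the test passes in this case.

Next, let $F_j$ be the face of $\operatorname{conv}(\mathcal B_j)$ on which $\alpha^\top z=\sigma_j$. By the optimality condition for convex functions, $\alpha$ minimizes $\xi$ over $\Delta$ if and only if
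$$\sum_j(\hat z_j-F_j)\quad\text{meets}\quad\{g:\ g_i\ge\alpha^\top g\ \text{ for all }i\}.\tag{5}$$
Polynomially many linear optimizations over the faces $F_j$ decide (5).

To optimize $\beta^\top z$ over $F_j$, minimize $\beta^\top z,z_1,\dots,z_k$ lexicographically by bisection and rational rounding. Each restriction consists of $\alpha^\top z\le\sigma_j$, the optimal bounds already found, and one trial inequality. Its intersection with $\operatorname{conv}(\mathcal B_j)$ is a face intersected with a halfspace. It therefore meets $\operatorname{conv}(\mathcal B_j)$ exactly when it meets $\mathcal B_j$, and the solver's answer is unambiguous.

Reject if any of these calls times out. Otherwise, accept exactly when (5) holds. An accepted candidate is a minimizer. If $\alpha=\alpha^*$ and $\tau\ge T^*$, all these restrictions lie in $H_j^*$, so no call times out and $\alpha^*$ is accepted.

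**Running time.** With the ellipsoid implementation of Algorithm 2, all restrictions have encoding length bounded by a polynomial in $L$ that is independent of $\tau$. This is the polynomial $p$ of Definition 4.

Each value of $\tau$ requires $k^{O(k)}\mathrm{poly}(L)$ calls and other operations. The values of $\tau$ used sum to less than $4T^*$. This proves (i). The polytope implementation gives (ii) in the same way. ∎

## EC.3. Proof of Theorem 3

**The instances.** Use integer variables $u=(u_0,\dots,u_k)$ and $x$. Let $f^0,\dots,f^k$ be the unit vectors of $\mathbb R^{k+1}$, and put
$$C(u,x)=-\frac{u_0}{2k}\mathbf 1-(u_1,\dots,u_k),\qquad\hat z=0 .$$
An instance is specified by an index $i\in\{1,\dots,k\}$ and positive integers $\ell_1,\dots,\ell_k$. Let $I_{j,r}$ be the interval $[-\frac1{r+2},\frac1{r+2}]$, shifted by $\frac12$ when $j=i$.

The root is the convex hull of the point $(f^0,0)$ and the segments $\{f^j\}\times I_{j,1}$ for $j=1,\dots,k$. These $k+1$ sets are its children. The $j$th segment begins a path of nodes $\{f^j\}\times I_{j,r}$, for $r=1,\dots,\ell_j$. The last of these has a single child, which is empty if $j=i$ and equals $\{(f^j,0)\}$ otherwise.

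This is a branching scheme for $\mathcal S=\{(f^j,0):0\le j\le k,\ j\ne i\}$. The gap function is
$$\xi(\alpha)=\max\Big\{\frac1{2k},\ \max_{j\ne i}\alpha_j\Big\}.$$
Every minimizer has $\alpha_i>1/2$, so a correct output identifies $i$.

At the minimizer $\alpha^*=e_i$, the forward value is $-1/(2k)$. Path $i$ has value $-1$, and the other paths have value $0$. Hence $N(\alpha^*)=1+\ell_i$.

**The bound.** Each segment on path $j$ shows two fractional vertices with objective vector $-e_j$. Until some path ends, the observations are consistent with every value of $i$. The family of instances is countable, so for almost every choice of random bits the method is correct on all of them. It therefore cannot stop before reaching the end of a path.

Draw the $\ell_j$ independently from the geometric distribution on $\{1,2,\dots\}$ with parameter $\pi$. Let $i$ index a shortest path. Given that no path has ended, each expansion of a path node ends that path with probability $\pi$. The expected number of expansions is thus at least $1/\pi$. On the other hand,
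$$\mathbb E\,N(\alpha^*)=1+\frac1{1-(1-\pi)^k}.$$
The ratio of these two quantities tends to $k$ as $\pi\to0$. For small $\pi$, some instance therefore has the stated property. ∎

## EC.4. Proof of Theorem 4

**The instances.** For $\alpha\in\Delta$, define $x(\alpha)\in\mathbb R^d$ by $x_i=4d\alpha_i-2$. Every $\omega\in\{\pm1\}^d$ equals $x(\alpha)$ for exactly one $\alpha\in\Delta$. The map
$$(s,u)\ \mapsto\ z=\Big(s-2\sum_iu_i\Big)\mathbf 1+4d\,(u,0)$$
is a linear bijection from $\mathbb R\times\mathbb R^d$ to $\mathbb R^k$, and $\alpha^\top z=s+x(\alpha)^\top u$. We use $(s,u)$ as coordinates on the objective space.

The sign vectors $v^1=\mathbf 1$ and $v^i=\mathbf 1-2e_i$, for $2\le i\le d$, form a basis of $\mathbb R^d$. For $\omega,\sigma\in\{\pm1\}^d$, let $\hat z=0$ and
$$\mathcal B=\{(-\omega^\top u,\ u):\ u=\pm\,\sigma\circ v^i,\ 1\le i\le d\},$$
where $\circ$ is the coordinatewise product. In the original coordinates, these are $2d$ integer points with entries of absolute value at most $7d$. Binary selection variables give an FOP of polynomial size.

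The gap function is
$$\xi(\alpha)=\max_i\big|(\omega-x(\alpha))^\top(\sigma\circ v^i)\big|.$$
Its unique minimizer has $x(\alpha^*)=\omega$. Moreover, $H^*$ is the halfspace $H_\omega=\{(s,u):s+\omega^\top u\le0\}$.

**The solvers.** Put $\pi=e^{-d/32}$. For a restriction $U$, let
$$A(U)=\{\omega'\in\{\pm1\}^d:U\subseteq H_{\omega'}\}.$$
Call $U$ *common* if $|A(U)|\ge\pi2^d$. The solver decides whether $U$ meets $\mathcal B$. It takes one time unit if $U$ is common or $U\subseteq H_\omega$, and $2^d$ units otherwise. Thus $T^*=1$.

We may assume $t<2^d$, since otherwise the bound is trivial. Define the *default outcome* of a call to be *empty* after one time unit if $U$ is common, and *timeout* otherwise.

**One call.** Draw $\omega$ and $\sigma$ independently and uniformly, and fix $U$. If $U$ is not common, the outcome differs from the default only when $\omega\in A(U)$. This has probability less than $\pi$.

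If $U$ is common, the outcome differs only when $U$ contains some point $(-\omega^\top u,u)\in\mathcal B$. In that case,
$$\omega^\top u\ \ge\ \max_{\omega'\in A(U)}\omega'^\top u\ =\ d-2f(u),$$
where $f(u)$ is the Hamming distance from $u$ to $A(U)$. So either $f(u)\ge d/4$ or $\omega^\top u\ge d/2$. Each of the $2d$ vectors $u$ is uniform on the cube and independent of $\omega$.

The bounded differences inequality (McDiarmid 1989) states that a function on the cube that is $1$-Lipschitz in Hamming distance exceeds its mean by at least $r$ with probability at most $e^{-2r^2/d}$. The same bound holds for deviations below the mean.

Since $\Pr[f=0]\ge\pi$, this inequality gives $\mathbb Ef\le d/8$. A second application gives $\Pr[f\ge d/4]\le\pi$. Applied to $\omega^\top u/2$, it gives $\Pr[\omega^\top u\ge d/2]\le e^{-d/8}\le\pi$. By a union bound, any fixed call deviates from the default with probability at most $4d\pi$.

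**All calls.** Fix the random bits of the method, and run it on the default outcomes until it stops or exhausts its budget. This run makes at most $t$ calls and is independent of $(\omega,\sigma)$. Its output is therefore correct with probability at most $2^{-d}\le1/4$.

The true run differs from this run with probability at most $4d\pi t$. Averaging over the random bits gives $\frac12\le\frac14+4d\pi t$. Hence $t\ge e^{d/32}/(16d)$. ∎

## EC.5. Proof of Theorem 5

We construct a solver with $T^*\le q^{O(\log(N^*+2))}\mathrm{poly}(L)$ and apply Theorem 2(i).

Fix a restriction $U$. For a face $F$ of $P$ obtained by fixing binary variables, and an integer $r\ge0$, define $\mathrm{Search}(F,r)$ as follows.

1. If no $y\in F$ has $Cy\in U$, return *empty*.
2. Otherwise, write one such $y$ as a convex combination of vertices of $F$ with positive weights. If all these vertices lie in $\mathcal S$, halt the entire search with *nonempty*.
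3. If $r=0$, return *failure*.
4. For each unfixed binary variable $y_i$ and each $b\in\{0,1\}$, call $\mathrm{Search}(F\cap\{y_i=b\},r-1)$. At the first answer *empty*, return the result of $\mathrm{Search}(F\cap\{y_i=1-b\},r)$. If every call fails, return *failure*.

Steps 1 and 2 take polynomial time, and the answers *empty* and *nonempty* are always correct.

Let $f(r)$ be the largest total number of invocations generated by a call with parameter $r$. The final calls in Step 4 form a chain of length at most $q+1$. Hence $f(0)=1$ and
$$f(r)\le(q+1)\big(1+2qf(r-1)\big),$$
so $f(r)\le(2(q+1)^2)^r$. The solver runs $\mathrm{Search}(P,r)$ for $r=0,1,2,\dots$ until it obtains an answer.

Now suppose $U\subseteq H^*$. Call a face *settled* if it has no fractional vertex $y$ with $\alpha^{*\top}Cy\le\phi(\alpha^*)$. Every face of a settled face is settled.

We claim that $\mathrm{Search}(F,r)$ does not fail if $F$ has a variable-branching tree with fewer than $2^{r+1}$ leaves, all settled. We use induction on the number of unfixed variables.

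*Case 1: $F$ is settled.* Under the weights $\alpha^*$, every vertex of $F$ has value at least $\phi(\alpha^*)$, and every fractional vertex has a strictly larger value. A point found in Step 2 has value at most $\phi(\alpha^*)$, because $U\subseteq H^*$. Its decomposition therefore uses only vertices in $\mathcal S$. So Step 1 or Step 2 gives an answer.

*Case 2: $F$ is not settled.* Then $r\ge1$, and one subtree of the root has fewer than $2^r$ leaves. By induction, the corresponding call in Step 4 does not fail. Hence the search either halts or finds some $(i,b)$ whose answer is *empty*. Restricting the tree to $y_i=1-b$ adds no leaves and keeps all leaves settled. By induction, the final call does not fail. This proves the claim.

In a variable-branching scheme, every ancestor of an unsettled node is unsettled. The best scheme therefore yields a tree for $P$ with at most $N^*+1$ leaves, all settled. By the claim, the solver answers with some $r\le\log_2(N^*+1)$. This gives the required bound on $T^*$. ∎
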